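# Bi-Parametric Operator Preconditioning from a Single Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the bi-parametric operator preconditioning theorem [P. Escapil-Inchauspé and C. Jerez-Hanckes, *Comput. Math. Appl.* 102 (2021), pp. 220–232], with its original hypotheses and constants. The theorem bounds the spectral and Euclidean condition numbers of a preconditioned Petrov-Galerkin matrix. It assumes four bounded, discretely inf-sup stable forms, two of which are perturbed by less than their inf-sup constants. Our proof writes one quotient of vector norms as a telescoping product of six factors, one per hypothesis, and needs no auxiliary lemma. The same identity covers relative perturbations of all four matrices. Under the original hypotheses it also gives a refined constant, which is attained by $2\times2$ examples.

*Keywords:* Operator preconditioning, Petrov-Galerkin methods, condition numbers, norm equivalence

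## 1. Introduction

Galerkin discretizations of an operator equation $\mathsf Au=b$, with $\mathsf A:X\to Y'$, produce linear systems $\mathbf A\mathbf u=\mathbf b$ whose conditioning often worsens under mesh refinement. *Operator preconditioning* (OP) addresses this by composing $\mathsf A$ with operators that lead back to $X$. The technique arose in boundary element methods [1, 2] and was given an abstract form by Hiptmair [3] for Bubnov-Galerkin schemes. For Petrov-Galerkin (PG) schemes, one picks an operator $\mathsf C$ and two pairings $\mathsf N$ and $\mathsf M$ that close the loop

$$
X\xrightarrow{\ \mathsf A\ }Y'\xrightarrow{\ \mathsf N^{-1}\ }V\xrightarrow{\ \mathsf C\ }W'\xrightarrow{\ \mathsf M^{-1}\ }X. \tag{1}
$$

In practice, quadrature and compression replace the Galerkin matrices $\mathbf A$ and $\mathbf C$ by approximations $\mathbf A_\nu$ and $\mathbf C_\mu$. Escapil-Inchauspé and Jerez-Hanckes [4, Theorem 2] considered errors of at most $\nu<1$ and $\mu<1$ times the respective inf-sup constants. They proved that the OP condition number bounds then grow only by the factor $\frac{1+\mu}{1-\mu}\cdot\frac{1+\nu}{1-\nu}$. This *bi-parametric* theorem justifies assembling the preconditioner at low accuracy. It was recently applied to shape uncertainty in [5], which refers to [4] for the proof. We know of no other proof.

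The argument in [4] has several stages.[^1] It derives inf-sup and continuity constants for the perturbed forms (Proposition 1), and identifies products of matrices with compositions of discrete operators (Remark 6). It then treats the unperturbed problem by bounding the preconditioned operator and its inverse (Theorem 1). Finally, it repeats that reasoning with the perturbed constants.

In this note, one identity between vector norms, equation (10) below, replaces these stages. Each hypothesis confines a quotient of two norms to an interval, and these quotients telescope along (1). The perturbations are two of the factors, so they need no stability lemma. No discrete operator is introduced and no norm of an inverse is estimated. The spectral bound follows by inserting an eigenvector.

The ingredients are classical. Comparing operators through two-sided bounds on quotients of norms is the *norm equivalence* of Faber, Manteuffel and Parter [6]; see also [7]. Our identity is a vector-by-vector form of the submultiplicativity of condition numbers, which also underlies [3, 4, 8]. Its intermediate vectors are those of [4, Remark 6], which builds on [9], and the passage to Euclidean norms follows [4, 10]. The proof in [4] is not long either. What we gain is the removal of its intermediate objects and results.

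Section 2 fixes the setting and writes the hypotheses in coordinates. Section 3 contains the theorem and its complete proof. Section 4, which that proof does not use, gives two corollaries and examples of equality. Section 5 concludes, and Table 1 lists the constants.

| Notation | Value | Eq. |
|---|---|---|
| $\mathrm K_{\mathsf A}$ (likewise $\mathrm K_{\mathsf C},\mathrm K_{\mathsf M},\mathrm K_{\mathsf N}$) | $\lVert\mathsf a\rVert/\gamma_{\mathsf A}$ | (2) |
| $\mathrm K_{\Lambda_h}$ | $\lVert\Lambda_h\rVert/\gamma_{\Lambda_h}$ | (7) |
| $\mathrm K_\star$ | $\mathrm K_{\mathsf A}\mathrm K_{\mathsf C}\mathrm K_{\mathsf M}\mathrm K_{\mathsf N}$ | (8) |
| $\mathrm K_{\star,\mu,\nu}$ | $\mathrm K_\star\frac{1+\mu}{1-\mu}\frac{1+\nu}{1-\nu}$ | (8) |
| $\mathrm K^\sharp_{\mu,\nu}$ | $\mathrm K_{\mathsf M}\mathrm K_{\mathsf N}\frac{\mathrm K_{\mathsf C}+\mu}{1-\mu}\frac{\mathrm K_{\mathsf A}+\nu}{1-\nu}$ | (13) |

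*Table 1: Constants used in this note.*

[^1]: Statement and equation numbers for [4] are those of its arXiv version.

## 2. Discrete and Matrix Problem Statements

Let $X,Y,V,W$ be complex normed spaces.[^2] Let $X_h,Y_h,V_h,W_h$ be subspaces of a common finite dimension $N\ge1$, with bases $\{\varphi_i\}$, $\{\phi_i\}$, $\{\psi_i\}$, $\{\xi_i\}$, respectively. We consider bounded sesqui-linear forms

$$
\mathsf a\ \text{ on } X\times Y,\qquad \mathsf c\ \text{ on } V\times W,\qquad \mathsf n\ \text{ on } V\times Y,\qquad \mathsf m\ \text{ on } X\times W,
$$

with norms $\|\mathsf a\|,\|\mathsf c\|,\|\mathsf n\|,\|\mathsf m\|$.

[^2]: In [4] they are reflexive Banach spaces. Neither completeness nor reflexivity is needed here.

**Assumption 1** (Discrete inf-sup conditions). There is $\gamma_{\mathsf A}>0$ such that

$$
\sup_{y_h\in Y_h\setminus\{0\}}\frac{|\mathsf a(u_h,y_h)|}{\|y_h\|_Y}\ge\gamma_{\mathsf A}\|u_h\|_X\qquad\forall\,u_h\in X_h, \tag{2}
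$$

and we set $\mathrm K_{\mathsf A}:=\|\mathsf a\|/\gamma_{\mathsf A}\ge1$. The forms $\mathsf c,\mathsf n,\mathsf m$ satisfy the same condition on their discrete spaces, with constants $\gamma_{\mathsf C},\gamma_{\mathsf N},\gamma_{\mathsf M}>0$ and quotients $\mathrm K_{\mathsf C},\mathrm K_{\mathsf N},\mathrm K_{\mathsf M}$.

**Definition 1** ([4, Definition 1]). For $\nu\in[0,1)$, a sesqui-linear form $\mathsf a_\nu$ is an *$(h,\nu)$-perturbation* of $\mathsf a$, written $\mathsf a_\nu\in\Phi_{h,\nu}(\mathsf a)$, if

$$
|\mathsf a_\nu(u_h,y_h)-\mathsf a(u_h,y_h)|\le\nu\gamma_{\mathsf A}\|u_h\|_X\|y_h\|_Y\qquad\forall\,u_h\in X_h,\ y_h\in Y_h. \tag{3}
$$

For $\mu\in[0,1)$, the set $\Phi_{h,\mu}(\mathsf c)$ is defined in the same way on $V_h\times W_h$, with $\mu\gamma_{\mathsf C}$ in place of $\nu\gamma_{\mathsf A}$.

The Galerkin matrices have entries

$$
\mathbf A_{ij}:=\mathsf a(\varphi_j,\phi_i),\quad \mathbf C_{ij}:=\mathsf c(\psi_j,\xi_i),\quad \mathbf N_{ij}:=\mathsf n(\psi_j,\phi_i),\quad \mathbf M_{ij}:=\mathsf m(\varphi_j,\xi_i),
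$$

and $\mathbf A_\nu$, $\mathbf C_\mu$ are those of $\mathsf a_\nu$, $\mathsf c_\mu$.

We give a coefficient vector the norm of the element it represents. Thus $\|\mathbf u\|_X:=\|\sum_iu_i\varphi_i\|_X$, and similarly for $Y,V,W$. We also use the two dual norms on $\mathbb C^N$,

$$
\|\mathbf r\|_{Y'}:=\sup_{\mathbf y\ne\mathbf 0}\frac{|\mathbf y^H\mathbf r|}{\|\mathbf y\|_Y},\qquad \|\mathbf r\|_{W'}:=\sup_{\mathbf w\ne\mathbf 0}\frac{|\mathbf w^H\mathbf r|}{\|\mathbf w\|_W}. \tag{4}
$$

Since $\mathsf a(u_h,y_h)=\mathbf y^H\mathbf A\mathbf u$, the supremum in (2) is exactly $\|\mathbf A\mathbf u\|_{Y'}$. Hence boundedness and Assumption 1 read, for all $\mathbf u,\mathbf v\in\mathbb C^N$,

$$
\begin{aligned}
\gamma_{\mathsf A}\|\mathbf u\|_X&\le\|\mathbf A\mathbf u\|_{Y'}\le\|\mathsf a\|\,\|\mathbf u\|_X, &\qquad \gamma_{\mathsf N}\|\mathbf v\|_V&\le\|\mathbf N\mathbf v\|_{Y'}\le\|\mathsf n\|\,\|\mathbf v\|_V,\\
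\gamma_{\mathsf C}\|\mathbf v\|_V&\le\|\mathbf C\mathbf v\|_{W'}\le\|\mathsf c\|\,\|\mathbf v\|_V, &\qquad \gamma_{\mathsf M}\|\mathbf u\|_X&\le\|\mathbf M\mathbf u\|_{W'}\le\|\mathsf m\|\,\|\mathbf u\|_X.
\end{aligned} \tag{5}
$$

In particular, these four square matrices are injective, and so invertible. Likewise, Definition 1 reads

$$
\|(\mathbf A_\nu-\mathbf A)\mathbf u\|_{Y'}\le\nu\gamma_{\mathsf A}\|\mathbf u\|_X,\qquad \|(\mathbf C_\mu-\mathbf C)\mathbf v\|_{W'}\le\mu\gamma_{\mathsf C}\|\mathbf v\|_V. \tag{6}
$$

The conditioning of the basis of $X_h$ is measured by

$$
\gamma_{\Lambda_h}:=\min_{\mathbf u\ne\mathbf 0}\frac{\|\mathbf u\|_X}{\|\mathbf u\|_2},\qquad \|\Lambda_h\|:=\max_{\mathbf u\ne\mathbf 0}\frac{\|\mathbf u\|_X}{\|\mathbf u\|_2},\qquad \mathrm K_{\Lambda_h}:=\frac{\|\Lambda_h\|}{\gamma_{\Lambda_h}}. \tag{7}
$$

For an invertible matrix $\mathbf Q$, the *spectral condition number* $\kappa_S(\mathbf Q)$ is the ratio of the largest to the smallest eigenvalue modulus. The *Euclidean condition number* $\kappa_2(\mathbf Q)=\|\mathbf Q\|_2\|\mathbf Q^{-1}\|_2$ is the ratio of the largest to the smallest value of $\|\mathbf Q\mathbf u\|_2/\|\mathbf u\|_2$.

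## 3. Bi-parametric Operator Preconditioning

The preconditioned system has matrix $\mathbf P_\mu\mathbf A_\nu$, where $\mathbf P_\mu:=\mathbf M^{-1}\mathbf C_\mu\mathbf N^{-1}$. Its right-hand side does not enter the following statement.

**Theorem 1** (Bi-parametric OP [4, Theorem 2]). *Let Assumption 1 hold. Let $\mu,\nu\in[0,1)$, $\mathsf a_\nu\in\Phi_{h,\nu}(\mathsf a)$ and $\mathsf c_\mu\in\Phi_{h,\mu}(\mathsf c)$, and set*

$$
\mathrm K_\star:=\frac{\|\mathsf m\|\|\mathsf n\|\|\mathsf c\|\|\mathsf a\|}{\gamma_{\mathsf M}\gamma_{\mathsf N}\gamma_{\mathsf C}\gamma_{\mathsf A}},\qquad \mathrm K_{\star,\mu,\nu}:=\mathrm K_\star\,\frac{1+\mu}{1-\mu}\,\frac{1+\nu}{1-\nu}. \tag{8}
$$

*Then $\mathbf P_\mu\mathbf A_\nu$ is invertible, and*

$$
\kappa_S(\mathbf P_\mu\mathbf A_\nu)\le\mathrm K_{\star,\mu,\nu},\qquad \kappa_2(\mathbf P_\mu\mathbf A_\nu)\le\mathrm K_{\star,\mu,\nu}\,\mathrm K_{\Lambda_h}^2.
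$$

*Proof.* By (6) and (5), for all $\mathbf u,\mathbf v\in\mathbb C^N$,

$$
\|(\mathbf A_\nu-\mathbf A)\mathbf u\|_{Y'}\le\nu\|\mathbf A\mathbf u\|_{Y'},\qquad \|(\mathbf C_\mu-\mathbf C)\mathbf v\|_{W'}\le\mu\|\mathbf C\mathbf v\|_{W'}. \tag{9}
$$

As $\mu,\nu<1$, neither $\mathbf A_\nu$ nor $\mathbf C_\mu$ annihilates a nonzero vector, so $\mathbf P_\mu\mathbf A_\nu$ is invertible.

Given $\mathbf u\ne\mathbf 0$, define nonzero vectors $\mathbf v,\mathbf q$ by $\mathbf N\mathbf v=\mathbf A_\nu\mathbf u$ and $\mathbf M\mathbf q=\mathbf C_\mu\mathbf v$. Then $\mathbf q=\mathbf P_\mu\mathbf A_\nu\mathbf u$, and cancellation gives

$$
\frac{\|\mathbf q\|_X}{\|\mathbf u\|_X}=
\underbrace{\frac{\|\mathbf A\mathbf u\|_{Y'}}{\|\mathbf u\|_X}}_{[\gamma_{\mathsf A},\,\|\mathsf a\|]}\cdot
\underbrace{\frac{\|\mathbf A_\nu\mathbf u\|_{Y'}}{\|\mathbf A\mathbf u\|_{Y'}}}_{[1-\nu,\,1+\nu]}\cdot
\underbrace{\frac{\|\mathbf v\|_V}{\|\mathbf N\mathbf v\|_{Y'}}}_{[\|\mathsf n\|^{-1},\,\gamma_{\mathsf N}^{-1}]}\cdot
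\underbrace{\frac{\|\mathbf C\mathbf v\|_{W'}}{\|\mathbf v\|_V}}_{[\gamma_{\mathsf C},\,\|\mathsf c\|]}\cdot
\underbrace{\frac{\|\mathbf C_\mu\mathbf v\|_{W'}}{\|\mathbf C\mathbf v\|_{W'}}}_{[1-\mu,\,1+\mu]}\cdot
\underbrace{\frac{\|\mathbf q\|_X}{\|\mathbf M\mathbf q\|_{W'}}}_{[\|\mathsf m\|^{-1},\,\gamma_{\mathsf M}^{-1}]}. \tag{10}
$$

Each factor lies in the interval written under it, by (5), or by (9) and the triangle inequality. Multiplying the endpoints shows that $\|\mathbf q\|_X/\|\mathbf u\|_X\in[\ell,L]$, where

$$
\ell:=(1-\mu)(1-\nu)\frac{\gamma_{\mathsf A}\gamma_{\mathsf C}}{\|\mathsf m\|\|\mathsf n\|},\qquad L:=(1+\mu)(1+\nu)\frac{\|\mathsf a\|\|\mathsf c\|}{\gamma_{\mathsf M}\gamma_{\mathsf N}},\qquad \frac L\ell=\mathrm K_{\star,\mu,\nu}. \tag{11}
$$

If $\mathbf u$ is an eigenvector with eigenvalue $\lambda$, this quotient equals $|\lambda|$, which proves the first bound. For any $\mathbf u\ne\mathbf 0$, applying (7) to $\mathbf u$ and $\mathbf q$ gives $\|\mathbf q\|_2/\|\mathbf u\|_2\in[\ell/\mathrm K_{\Lambda_h},\,L\,\mathrm K_{\Lambda_h}]$, which proves the second. $\square$

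**Remark 1.** The unperturbed PG result [4, Theorem 1] is the case $\mu=\nu=0$. This includes its bound on the condition number in the $X$-norm, which is the ratio of the extreme values of (10). Taking also $Y_h=X_h$, $W_h=V_h$ and $\mathbf N=\mathbf M^H$ gives the setting of [3].

**Remark 2.** The enclosure $[\ell,L]$ is the two-sided estimate stated in [4, Eq. (46)]. The denominator $\gamma_{\mathsf A}\gamma_{\mathsf C}$ printed in its upper bound should read $\gamma_{\mathsf M}\gamma_{\mathsf N}$, as in [4, Eq. (38)].

## 4. Extensions and Optimality of the Constants

### 4.1. Relative perturbations

The proof uses Definition 1 only through (9), which is a relative bound in the sense of Kato [11, Chapter IV]. This is a weaker requirement. For example, $(1+\nu)\mathbf A$ always satisfies (9), but it violates (6) if $\nu>0$ and $\|\mathbf A\mathbf u\|_{Y'}>\gamma_{\mathsf A}\|\mathbf u\|_X$ for some $\mathbf u$. Perturbed pairings, whose treatment is suggested in [4, Remark 7], each add one factor to (10).

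**Corollary 1** (Relative perturbations). *Let Assumption 1 hold and let $\mu,\nu,\eta,\theta\in[0,1)$. Suppose that the matrices $\mathbf A_\nu,\mathbf C_\mu$ satisfy (9), and that $\mathbf N_\eta,\mathbf M_\theta$ satisfy*

$$
\|(\mathbf N_\eta-\mathbf N)\mathbf v\|_{Y'}\le\eta\|\mathbf N\mathbf v\|_{Y'},\qquad \|(\mathbf M_\theta-\mathbf M)\mathbf u\|_{W'}\le\theta\|\mathbf M\mathbf u\|_{W'}\qquad\forall\,\mathbf u,\mathbf v\in\mathbb C^N. \tag{12}
$$

*Then the conclusions of Theorem 1 hold for $\mathbf M_\theta^{-1}\mathbf C_\mu\mathbf N_\eta^{-1}\mathbf A_\nu$, with $\mathrm K_{\star,\mu,\nu}$ multiplied by $\frac{1+\eta}{1-\eta}\cdot\frac{1+\theta}{1-\theta}$.*

*Proof.* By (9) and (12), the four perturbed matrices are injective. Define $\mathbf v,\mathbf q$ by $\mathbf N_\eta\mathbf v=\mathbf A_\nu\mathbf u$ and $\mathbf M_\theta\mathbf q=\mathbf C_\mu\mathbf v$. Then (10) holds with the two additional factors

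$$
\frac{\|\mathbf N\mathbf v\|_{Y'}}{\|\mathbf N_\eta\mathbf v\|_{Y'}}\in\Big[\frac1{1+\eta},\frac1{1-\eta}\Big],\qquad \frac{\|\mathbf M\mathbf q\|_{W'}}{\|\mathbf M_\theta\mathbf q\|_{W'}}\in\Big[\frac1{1+\theta},\frac1{1-\theta}\Big].
$$

The rest of the proof is unchanged. $\square$

### 4.2. The best constant for $(h,\nu)$-perturbations

Under Definition 1, the upper endpoint $L$ can be lowered. The inequality we use for this already appears in [4, Proposition 1], but is not carried into the main theorem there.

**Corollary 2** (Refined constant). *Under the hypotheses of Theorem 1, both of its bounds hold with $\mathrm K_{\star,\mu,\nu}$ replaced by*

$$
\mathrm K^\sharp_{\mu,\nu}:=\mathrm K_{\mathsf M}\mathrm K_{\mathsf N}\,\frac{\mathrm K_{\mathsf C}+\mu}{1-\mu}\,\frac{\mathrm K_{\mathsf A}+\nu}{1-\nu}\le\mathrm K_{\star,\mu,\nu}. \tag{13}
$$

*Proof.* The first two factors in (10) multiply to $\|\mathbf A_\nu\mathbf u\|_{Y'}/\|\mathbf u\|_X$, which is at most $\|\mathsf a\|+\nu\gamma_{\mathsf A}$ by (5) and (6). Likewise, the fourth and fifth multiply to at most $\|\mathsf c\|+\mu\gamma_{\mathsf C}$. Thus $L$ may be replaced by

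$$
L^\sharp:=\frac{(\|\mathsf a\|+\nu\gamma_{\mathsf A})(\|\mathsf c\|+\mu\gamma_{\mathsf C})}{\gamma_{\mathsf M}\gamma_{\mathsf N}},
$$

and $L^\sharp/\ell=\mathrm K^\sharp_{\mu,\nu}$. The inequality in (13) follows from $\mathrm K_{\mathsf A},\mathrm K_{\mathsf C}\ge1$. $\square$

**Proposition 1** (Optimality). *Prescribe any $\mathrm K_{\mathsf A},\mathrm K_{\mathsf C},\mathrm K_{\mathsf M},\mathrm K_{\mathsf N},\mathrm K_{\Lambda_h}\ge1$ and $\mu,\nu\in[0,1)$. Each of the following bounds is attained by some problem with $N=2$ and these constants:*

*(i) the spectral and the Euclidean bound of Corollary 2;*

*(ii) the spectral and the Euclidean bound of Corollary 1 with $\eta=\theta=0$.*

*Proof.* Let all continuous and discrete spaces be $\mathbb C^2$ with the Euclidean norm. Let $\mathbf J$ be either the identity or the matrix that swaps the two coordinates. Define $\mathsf a,\mathsf c,\mathsf n,\mathsf m$ as the forms $(x,y)\mapsto y^H\mathbf Dx$ with $\mathbf D$ equal to

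$$
\mathbf D_{\mathsf A}=\operatorname{diag}(\mathrm K_{\mathsf A},1),\quad \mathbf D_{\mathsf C}=\operatorname{diag}(\mathrm K_{\mathsf C},1),\quad \mathbf D_{\mathsf N}=\operatorname{diag}(1,\mathrm K_{\mathsf N}),\quad \mathbf D_{\mathsf M}=\operatorname{diag}(1,\mathrm K_{\mathsf M})\,\mathbf J,
$$

respectively. All inf-sup constants equal $1$, and the norms of the forms are the prescribed numbers. Use canonical bases, except in $X_h$, where we take the columns of $\boldsymbol\Lambda:=\operatorname{diag}(t,1)$ with $t:=\mathrm K_{\Lambda_h}$. Then $\gamma_{\Lambda_h}=1$ and $\|\Lambda_h\|=t$. Finally, set $\mathbf S:=\operatorname{diag}(1,-1)$.

(i) Define $\mathsf a_\nu$ and $\mathsf c_\mu$ by $\mathbf D_{\mathsf A}+\nu\mathbf S$ and $\mathbf D_{\mathsf C}+\mu\mathbf S$. They satisfy Definition 1, since $\|\mathbf S\|_2=1$. Multiplying out gives

$$
\mathbf P_\mu\mathbf A_\nu=\boldsymbol\Lambda^{-1}\mathbf J\operatorname{diag}(L^\sharp,\ell)\,\boldsymbol\Lambda,
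$$

where $L^\sharp=(\mathrm K_{\mathsf A}+\nu)(\mathrm K_{\mathsf C}+\mu)\ge1$ and $\ell=(1-\mu)(1-\nu)/(\mathrm K_{\mathsf M}\mathrm K_{\mathsf N})\le1$. For the two choices of $\mathbf J$, this matrix is

$$
\begin{pmatrix}L^\sharp&0\\0&\ell\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&\ell/t\\ tL^\sharp&0\end{pmatrix}.
$$

The first has $\kappa_S=L^\sharp/\ell=\mathrm K^\sharp_{\mu,\nu}$. The second has $\kappa_2=t^2L^\sharp/\ell=\mathrm K^\sharp_{\mu,\nu}\mathrm K_{\Lambda_h}^2$.

(ii) Use $(\mathbf I+\nu\mathbf S)\mathbf D_{\mathsf A}$ and $(\mathbf I+\mu\mathbf S)\mathbf D_{\mathsf C}$ instead. The resulting Galerkin matrices satisfy (9), since $\mathbf S$ is an isometry. The same computation applies with $L=(1+\mu)(1+\nu)\mathrm K_{\mathsf A}\mathrm K_{\mathsf C}$ in place of $L^\sharp$, and $L/\ell=\mathrm K_{\star,\mu,\nu}$. $\square$

**Remark 3.** Proposition 1 concerns bounds that depend only on the seven prescribed numbers. A particular discretization may be much better conditioned.

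## 5. Conclusion

For bounded, discretely inf-sup stable forms and $\mu,\nu<1$, both bi-parametric condition number bounds follow from the telescoping identity (10), which has one factor for each form and each perturbation. With exact pairings, $\mathrm K_{\star,\mu,\nu}$ is the best general constant for relative perturbations, and $\mathrm K^\sharp_{\mu,\nu}$ is the best one under Definition 1. We have not considered the convergence of GMRES, which requires further hypotheses; see [4, Section 5] and [12].
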